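\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\btheta}{\bm{\theta}}

\title{One Short Proof Covers Both the Spectral Method\\ and the Regularized MLE in Top-$K$ Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

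\begin{document}
\maketitle

\begin{abstract}
We revisit the task of finding the $K$ best of $n$ items from noisy pairwise comparisons, drawn from the Bradley--Terry--Luce model on an Erd\H{o}s--R\'enyi graph. Chen, Fan, Ma and Wang proved that the spectral method and the regularized maximum likelihood estimator (MLE) each solve this task with the optimal order of samples, even when the average degree is of order $\log n$. The existing proofs are long and handle the two estimators separately, while the more recent alternatives lose logarithmic factors.

We give a short, self-contained proof that covers both estimators at once. Their errors solve balance equations of the same form. We examine the equation of the item with the largest error, and we control its neighbors by resampling that one item. The only probabilistic tools are the scalar inequalities of Hoeffding and Bernstein. There is no gradient descent, no eigenvector perturbation theory, and no preliminary bound on the estimation error. The argument also gives entrywise bounds that are linear in the dynamic range.
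\end{abstract}

\section{Introduction}

Suppose that $n$ items meet in head-to-head contests, that only a small fraction of the pairs ever meet, and that the stronger item does not always win. From the outcomes we wish to name the $K$ strongest items. This is the \emph{top-$K$ ranking} problem, familiar from sports leagues and web search. In the standard model its sample complexity is known, and two classical algorithms attain it. Our concern is the proof: how little does one need in order to see that they do?

\subsection{Popular approaches}

In the Bradley--Terry--Luce (BTL) model \cite{BT52,Luce59}, item $i$ carries an unknown score $w_i^*>0$ and beats item $j$ with probability $w_i^*/(w_i^*+w_j^*)$. Both algorithms estimate the scores and then sort them. Chen, Fan, Ma and Wang \cite{CFMW19} proved that each is optimal, by two different leave-one-out analyses.

\begin{enumerate}
\item \textbf{The spectral method} \cite{NOS17} computes the stationary distribution of a random walk that moves from losers to winners. Its analysis combines a perturbation theorem for transition matrices, imported bounds on a spectral gap and on the norm of a random matrix, an $\ell_2$ error bound, and two auxiliary Markov chains per item.
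\item \textbf{The maximum likelihood estimator (MLE)} \cite{Ford57} is used with a ridge penalty. Its analysis follows $n+1$ gradient descent trajectories for polynomially many steps, and carries four induction hypotheses along them.
\end{enumerate}

The closest later work is that of Chen, Gao and Zhang \cite{CGZ22}. They apply the leave-one-out argument to the MLE itself rather than to iterates, and they remove both the penalty and an upper bound on the number of repeated comparisons. This still takes two stages, since a crude $\ell_\infty$ bound must first be obtained through a regularized estimator, and it leaves the spectral method to a separate analysis. The arguments we know that avoid leave-one-out lose logarithmic factors or need denser graphs (Section~\ref{sec:related}).

\subsection{Main contributions}

We prove the main theorem of \cite{CFMW19} at full strength by a single argument for both algorithms. It can be summarized as follows.

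\begin{quote}
\emph{The largest error is close to a weighted average of the errors of its neighbors. These neighbors behave like a random sample of all items. Since the errors sum to zero, the largest one must be small.}
\end{quote}

The proof occupies Section~\ref{sec:analysis} and Appendix~\ref{app:regular}. It has three lemmas, in place of the seventeen lemmas and two auxiliary theorems used in \cite{CFMW19}. Three points account for the saving.

\begin{itemize}
\item One algebraic identity shows that both systems of equations are stable. For the spectral method, the key is that the two winning frequencies of a pair add up to one, however noisy they are. No random matrix has to be bounded. For the MLE, we extend the logistic function linearly outside a bounded interval, so the estimate need not be localized in advance.
\item We resample the comparisons of an item instead of deleting or averaging them. The new data have the law of the old, so the auxiliary estimator needs no analysis of its own.
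\item At the item with the largest error, all the differences with its neighbors have the same sign. This maximum principle replaces the $\ell_2$ error bound on which \cite{CFMW19,CGZ22} rely.
\end{itemize}

The leave-one-out idea thus remains, but it is confined to one short lemma.

\subsection{Notation}

Vectors are set in bold, $\bm 1$ is the all-ones vector, and $\cH:=\{\bh\in\RR^n:\bm 1^\top\bh=0\}$. The logistic function is $\sigma(t):=1/(1+e^{-t})$. A sum over an edge set counts each edge once. We write $A\lesssim B$ when $A\le CB$ for a constant $C$ that depends at most on the tuning constant $c_\lambda$ introduced below. Results of \cite{CFMW19} are numbered as in its revised arXiv version.

\section{Statistical models and main results}

\subsection{Problem setup}\label{sec:setup}

\noindent\textbf{Preference scores.} The scores satisfy $w_{\max}\ge w_1^*\ge\dots\ge w_n^*\ge w_{\min}>0$, and $\kappa:=w_{\max}/w_{\min}$ measures their dynamic range. We use two normalizations,
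\[
\pi_i^*:=\frac{w_i^*}{\sum_j w_j^*}\qquad\text{and}\qquad \theta_i^*:=\log w_i^*-\frac1n\sum_j\log w_j^*.
\]
Thus $\btheta^*\in\cH$, and both $|\theta_i^*|$ and $|\theta_i^*-\theta_j^*|$ are at most $\log\kappa$.

\medskip\noindent\textbf{Comparison graph.} The graph $\cG$ on $\{1,\dots,n\}$ contains each edge independently with probability $p$. Its edge set is $\cE$, and $\cN_i$ is the set of neighbors of $i$.

\medskip\noindent\textbf{Pairwise comparisons.} Each pair in $\cE$ is compared $L$ times under the BTL model, all comparisons being independent. Let $y_{i,j}$ be the fraction of these in which $j$ beats $i$. Then
\[
y_{i,j}+y_{j,i}=1\qquad\text{and}\qquad \EE y_{i,j}=\frac{w_j^*}{w_i^*+w_j^*}=\sigma(\theta_j^*-\theta_i^*).
\]
It is convenient to draw $y_{i,j}$ for every pair, independently of $\cG$. The algorithms see only the values on $\cE$.

\medskip\noindent\textbf{Goal.} Given $1\le K<n$, we want to recover the set $\{1,\dots,K\}$.

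\subsection{Algorithms}

\subsubsection{The spectral method}

For a normalization factor $d$, put $P_{i,j}=y_{i,j}/d$ if $j\in\cN_i$, put $P_{i,j}=0$ for all other $j\ne i$, and choose $P_{i,i}$ so that each row sums to one. If no degree exceeds $d$, then $\bm P$ is a transition matrix. The method computes its stationary distribution $\bpi$ and returns the items with the $K$ largest entries. The relation $\bpi^\top\bm P=\bpi^\top$ is equivalent to
\begin{equation}\label{eq:balance}
\sum_{j\in\cN_i}\big(\pi_iy_{i,j}-\pi_jy_{j,i}\big)=0,\qquad 1\le i\le n.
\end{equation}

\subsubsection{The regularized MLE}

This method returns the items with the $K$ largest entries of the minimizer $\btheta\in\RR^n$ of
\[
\cL_\lambda(\btheta):=\sum_{(i,j)\in\cE,\,i>j}\Big\{\log\big(1+e^{\theta_i-\theta_j}\big)-y_{j,i}(\theta_i-\theta_j)\Big\}+\frac\lambda2\|\btheta\|_2^2.
\]
We allow $\lambda=0$, in which case the minimizer is taken in $\cH$. The function $\cL_\lambda$ is convex, with
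\begin{equation}\label{eq:gradient}
[\nabla\cL_\lambda(\btheta)]_i=\sum_{j\in\cN_i}\big\{\sigma(\theta_i-\theta_j)-y_{j,i}\big\}+\lambda\theta_i.
\end{equation}

\subsection{Main results}

The difficulty of the problem is set by the separation $\Delta_K:=(w_K^*-w_{K+1}^*)/w_{\max}$, and the number of comparisons is about $n^2pL/2$. The following is \cite[Theorem~1]{CFMW19}, in a slightly stronger form.

\begin{theorem}\label{thm:main}
Let $\kappa=O(1)$. Fix $c_d\ge2$ and $c_\lambda>0$, and take $d=c_dnp$ and $\lambda=c_\lambda\sqrt{np\log n/L}$. There are constants $c_0,c_1>0$, depending only on $c_\lambda$ and the bound on $\kappa$, with the following property. If
\[
p\ge\frac{c_0\log n}{n}\qquad\text{and}\qquad\frac{n^2pL}{2}\ge\frac{c_1n\log n}{\Delta_K^2},
\]
then with probability $1-O(n^{-7})$ both the spectral method and the regularized MLE return $\{1,\dots,K\}$.
\end{theorem}

The original statement has failure probability $O(n^{-5})$ and, for the MLE, requires $L$ to be at most polynomial in $n$. The sample size matches the minimax lower bound of Chen and Suh \cite[Theorem~2]{CS15} up to a constant factor. That lower bound explains the word ``optimal'' and plays no part in the proof.

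\subsection{Control of entrywise estimation errors}

As in \cite{CFMW19}, exact recovery follows from a bound on every entry of the estimates. The next result implies Theorems~3 and~4 of that paper.

\begin{theorem}[\textbf{Entrywise error of both methods}]\label{thm:entrywise}
Let $\kappa$, $d$ and $\lambda$ be as in Theorem~\ref{thm:main}. There are constants $c_0,C>0$, depending only on $c_\lambda$ and the bound on $\kappa$, such that if $p\ge c_0\log n/n$, then with probability $1-O(n^{-7})$,
\[
\max_i\Big|\frac{\pi_i}{\pi_i^*}-1\Big|\le C\sqrt{\frac{\log n}{npL}}\qquad\text{and}\qquad\max_i\Big|\frac{e^{\theta_i}}{e^{\theta_i^*}}-1\Big|\le C\sqrt{\frac{\log n}{npL}}.
\]
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The assumption on the sample size says that $\sqrt{\log n/(npL)}\le\Delta_K/\sqrt{2c_1}$. Take $c_1=8C^2$. By Theorem~\ref{thm:entrywise}, each of the vectors $(\pi_i)_i$ and $(e^{\theta_i})_i$ has a positive multiple $\bm w$ with $|w_i-w_i^*|\le w_{\max}\Delta_K/4$ for all $i$. For $i\le K<j$ we have $w_i^*-w_j^*\ge w_{\max}\Delta_K$, and therefore $w_i>w_j$.
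\end{proof}

\subsection{Heuristic arguments}

This subsection is motivation only. Take equal scores and $\lambda=0$, and let $\bx=\btheta-\btheta^*$ and $\varepsilon=\sqrt{\log n/(npL)}$. Linearizing \eqref{eq:gradient} gives
\[
x_m\approx\frac1{|\cN_m|}\sum_{j\in\cN_m}x_j+O(\varepsilon).
\]
If $\cN_m$ were independent of $\bx$, the average on the right would be a sample mean of about $np$ numbers from a population with mean zero. It would then be of order at most $\sqrt{\log n/(np)}\,\|\bx\|_\infty$, which is a small fraction of $\|\bx\|_\infty$. Choosing $m$ with $|x_m|=\|\bx\|_\infty$ would give $\|\bx\|_\infty\lesssim\varepsilon$.

Independence fails, but not by much. Redrawing the comparisons of item $m$ moves $\bx$ by $O(\varepsilon+\|\bx\|_\infty)$ in the $\ell_2$ norm. By Cauchy--Schwarz, an average of $np$ coordinates moves by a factor $\sqrt{np}$ less.

\subsection{Other related works}\label{sec:related}

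Before \cite{CFMW19}, the optimal sample complexity was attained by a hybrid of the two algorithms \cite{CS15}, and by the spectral method on dense graphs \cite{JKSO16}. The leave-one-out analysis, which has close relatives in the study of eigenvectors \cite{ZB18,AFWZ20}, has since been extended to distributional results \cite{GSZ23} and to unequal edge probabilities \cite{LMS26}.

Other methods apply to general comparison graphs, but do not yield Theorem~\ref{thm:main}. Building on \cite{Chen23}, Yang, Chen, Orecchia and Ma \cite{YCOM24} obtain the optimal rate for the MLE under the extra condition $npL\gtrsim\log^2n$. Han, Luo and Xu \cite{HLX26} need a spectral gap of larger order than $\log^2n$. Yang and Ma \cite{YM26} treat both estimators through the level sets of the error, and lose a factor $\log n$ in the rate.

The ingredients of our proof have precedents. Comparing an estimate with a leave-one-out copy in the $\ell_2$ norm, and then absorbing a small multiple of the $\ell_\infty$ error, is the strategy of \cite{CFMW19} for the spectral method and of \cite{CGZ22} for the MLE. Replacing part of the data by an independent copy is a standard device in concentration and algorithmic stability \cite{BE02,BLM13}. The study of the likelihood equations at extreme coordinates goes back to Simons and Yao \cite{SY99} and underlies the chaining argument of \cite{HXC23}. A surrogate likelihood is used for localization in \cite{HLX26}. Splitting a nonreversible chain into symmetric and antisymmetric parts is classical, as is the Cheeger argument \cite{Chung97} reproduced in Appendix~\ref{app:regular}. Our contribution is to combine these so that the rest of the earlier analyses can be dropped.

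\section{Extension: general dynamic range}

Keeping track of $\kappa$ takes no extra work, so we prove the following more general statement.

\begin{theorem}\label{thm:general}
Fix $c_\lambda>0$. Suppose that $d\ge2np$, that $\lambda\ge0$ satisfies $\lambda\log\kappa\le c_\lambda\sqrt{np\log n/L}$, and that $np\ge c_0\kappa^4\log n$, where $c_0$ is sufficiently large in terms of $c_\lambda$. Then with probability $1-O(n^{-7})$ the estimates $\bpi$ and $\btheta$ exist, are unique, and satisfy
\[
\max_i\Big|\frac{\pi_i}{\pi_i^*}-1\Big|+\max_i\Big|\frac{e^{\theta_i}}{e^{\theta_i^*}}-1\Big|\lesssim\kappa\sqrt{\frac{\log n}{npL}}.
\]
\end{theorem}

Theorem~\ref{thm:entrywise} is the case $\kappa=O(1)$, after a change of constants. Theorem~\ref{thm:general} also contains the entrywise bounds of \cite[Theorems~5 and~6]{CFMW19}. There the spectral method requires $np\gtrsim\kappa^5\log n$, and the bound for the MLE carries $\kappa^2$ in place of $\kappa$. A linear dependence on $\kappa$ appears in \cite{YCOM24,YM26}, at the logarithmic costs described above.

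\section{Discussion}

The two algorithms are optimal for the same reason: each solves a stable system of balance equations that obeys a maximum principle. Two matters lie outside the argument.

\smallskip\noindent\emph{General comparison graphs.} Step~II below uses the fact that the neighbors of an item are a random sample. It does not apply to a fixed graph, and so it does not remove the logarithmic loss in the setting of \cite{YM26}.

\smallskip\noindent\emph{Sharp constants.} We have not optimized the constants or the power of $\kappa$ in the condition on $p$. The two methods have different leading constants \cite{CGZ22}, a distinction that our proof does not detect.

\section{Analysis for both methods}\label{sec:analysis}

We now prove Theorem~\ref{thm:general}. By a union bound, it suffices to fix one of the two methods.

\subsection{Preliminaries and notation}

Rescale the scores so that $1/\kappa\le w_i^*\le1$, and set
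\[
D:=np,\qquad\delta:=\sqrt{\frac{\log n}{D}},\qquad\varepsilon:=\frac{\delta}{\sqrt L},\qquad\alpha:=\frac1{11\kappa}.
\]
Then $\varepsilon\le\delta$, and the assumptions give
\begin{equation}\label{eq:small}
\kappa^2\delta\le c_0^{-1/2}\qquad\text{and}\qquad\lambda\|\btheta^*\|_\infty\le c_\lambda D\varepsilon.
\end{equation}
No constant hidden in $\lesssim$ depends on $c_0$, which we take as large as needed.

Let $\psi$ agree with $\sigma$ on $\{|t|\le1+\log\kappa\}$ and follow the tangent lines at the endpoints outside this interval. Since $e^{-|t|}/4\le\sigma'(t)\le1/4$ and $4e<11$, we have
\[
\psi(t)+\psi(-t)=1\qquad\text{and}\qquad\alpha\le\psi'(t)\le1/4\qquad\text{for all }t\in\RR.
\]
For $i\ne j$ and $\bx\in\RR^n$, define a flow $f_{i,j}(\bx)$ and a weight $a_{i,j}\in[0,1]$ by
\begin{align*}
\text{spectral method:}\quad&f_{i,j}(\bx):=w_i^*y_{i,j}(1+x_i)-w_j^*y_{j,i}(1+x_j),&&a_{i,j}:=w_i^*y_{i,j};\\
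\text{MLE:}\quad&f_{i,j}(\bx):=\psi(\theta_i^*-\theta_j^*+x_i-x_j)-y_{j,i},&&a_{i,j}:=\alpha.
\end{align*}
With the convention that $\lambda=0$ for the spectral method, put
\[
F_i(\bx):=\sum_{j\in\cN_i}f_{i,j}(\bx)+\lambda(\theta_i^*+x_i)\qquad\text{and}\qquad b_i:=\sum_{j\in\cN_i}f_{i,j}(\bm0).
\]
The map $\bF=(F_1,\dots,F_n)$ expresses \eqref{eq:balance}, or \eqref{eq:gradient} with $\psi$ in place of $\sigma$, in terms of the error $\bx$. The two cases share the following properties.

\begin{fact}\label{fact}
For either method:
\begin{enumerate}
\item[(i)] $f_{i,j}=-f_{j,i}$, and $f_{i,j}(\bm0)$ equals $y_{i,j}-\EE y_{i,j}$ times a deterministic factor in $(0,2]$;
\item[(ii)] $a_{i,j}+a_{j,i}\ge\alpha$ and $\EE a_{i,j}\ge\alpha$;
\item[(iii)] for any $\bu,\bv\in\RR^n$, with $\bh=\bu-\bv$, there are numbers $q_{i,j}\in[a_{i,j},1]$ such that
\[
f_{i,j}(\bu)-f_{i,j}(\bv)=q_{i,j}h_i-q_{j,i}h_j,
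\]
and such that $\beta_i:=\sum_{j\in\cN_i}(q_{i,j}-q_{j,i})$ satisfies $|\beta_i|\le|b_i|$.
\end{enumerate}
\end{fact}

\begin{proof}
For the spectral method, the factor in (i) is $w_i^*+w_j^*$. Also $a_{i,j}+a_{j,i}\ge(y_{i,j}+y_{j,i})/\kappa=1/\kappa$, and $\EE a_{i,j}=(1/w_i^*+1/w_j^*)^{-1}\ge1/(2\kappa)$. In (iii) take $q_{i,j}=a_{i,j}$, so that $\beta_i=b_i$.

For the MLE, antisymmetry follows from $\psi(t)+\psi(-t)=1$, the factor in (i) is $1$, and (ii) is trivial. The mean value theorem gives (iii) with $q_{i,j}=q_{j,i}\in[\alpha,1/4]$, so that $\beta_i=0$.
\end{proof}

Call the data \emph{regular} if, for all $i\ne j$ and all $\bh\in\cH$,
\begin{equation}\label{eq:regular}
|\cN_i|\le2D,\qquad|f_{i,j}(\bm0)|\le6\sqrt D\,\varepsilon,\qquad|b_i|\le6D\varepsilon,\qquad\sum_{(k,l)\in\cE}(h_k-h_l)^2\ge\frac D{64}\|\bh\|_2^2.
\end{equation}

\begin{lemma}\label{lem:regular}
The data are regular with probability $1-O(n^{-8})$.
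\end{lemma}

\begin{proof}
These are routine bounds on degrees, noise and expansion; see Appendix~\ref{app:regular}.
\end{proof}

\subsection{Proof outline of Theorem~\ref{thm:general}}

Step~I shows that $\bF$ has a unique zero $\bx$ in $\cH$, and that approximate zeros lie close to it. Step~II deduces that a weighted sum of the entries of $\bx$ over a neighborhood is close to $p$ times its counterpart over all items. Step~III applies this at the largest entry of $\bx$ and returns to $\bpi$ and $\btheta$.

\subsection{Step I: stability}

\begin{lemma}\label{lem:stable}
If the data are regular, then $\bF$ has exactly one zero $\bx$ in $\cH$, and
\[
\|\bu-\bx\|_2\lesssim\frac\kappa D\|\bF(\bu)\|_2\qquad\text{for all }\bu\in\cH.
\]
\end{lemma}

\begin{proof}
Let $\bu,\bv\in\cH$ and $\bh=\bu-\bv$. By Fact~\ref{fact} and \eqref{eq:regular},
\begin{align}
\langle\bF(\bu)-\bF(\bv),\bh\rangle
&=\sum_{(i,j)\in\cE}(q_{i,j}h_i-q_{j,i}h_j)(h_i-h_j)+\lambda\|\bh\|_2^2\notag\\
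&=\sum_{(i,j)\in\cE}\frac{q_{i,j}+q_{j,i}}2(h_i-h_j)^2+\sum_i\Big(\frac{\beta_i}2+\lambda\Big)h_i^2\notag\\
&\ge\Big(\frac\alpha{128}-3\varepsilon\Big)D\|\bh\|_2^2\ \ge\ \frac{\alpha D}{200}\|\bh\|_2^2,\label{eq:monotone}
\end{align}
where the last step uses \eqref{eq:small}. If $\bx\in\cH$ is a zero, then taking $\bv=\bx$ and applying Cauchy--Schwarz gives the stated bound, and with it uniqueness.

It remains to find a zero. For the spectral method, $\bm P$ is a transition matrix because $d\ge2D$, so it has a stationary distribution $\bpi$. Write $\pi_i=tw_i^*(1+x_i)$ with $t=\frac1n\sum_i\pi_i/w_i^*>0$. Then $\bx\in\cH$, and $\bF(\bx)=\bm0$ by \eqref{eq:balance}. For the MLE, replace $\log(1+e^t)$ in $\cL_\lambda$ by an antiderivative of $\psi$. As a function of $\bx=\btheta-\btheta^*$, the result has gradient $\bF$, so it is strongly convex on $\cH$ by \eqref{eq:monotone}. At its minimizer $\bx$ over $\cH$, the vector $\bF(\bx)$ is orthogonal to $\cH$. This vector also lies in $\cH$, because the flows are antisymmetric and $\btheta^*+\bx\in\cH$. Hence $\bF(\bx)=\bm0$.
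\end{proof}

From now on $\bx$ denotes this zero, with $\bx:=\bm0$ if the data are not regular, and $M:=\|\bx\|_\infty$.

\subsection{Step II: resampling one item}

For each item $m$, let $\bxi^m\in\RR^n$ collect the centered weights of the pairs containing $m$:
\[
\xi^m_j:=a_{j,m}\mathbf 1_{\{j\in\cN_m\}}-p\,\EE a_{j,m}\quad(j\ne m),\qquad\xi_m^m:=0.
\]

\begin{lemma}\label{lem:resample}
With probability $1-O(n^{-7})$, the data are regular and, for every $m$,
\[
|\langle\bxi^m,\bm1\rangle|\le5D\delta\qquad\text{and}\qquad|\langle\bxi^m,\bx\rangle|\lesssim\kappa D\delta\,(\varepsilon+M).
\]
\end{lemma}

\begin{proof}
Fix $m$. Redraw, independently, the edge indicators and outcomes of all pairs containing $m$, and mark the objects built from the new data with a prime. The new data have the same law as the old, and $\bx'$ is independent of $\bxi^m$. The entries of $\bxi^m$ are independent and centered, with absolute value at most $1$ and variance at most $p$. Apply Bernstein's inequality \eqref{eq:bernstein} conditionally on $\bx'$, with $V=D$ and $t=5D\delta$, and apply Lemma~\ref{lem:regular} to each data set. With probability $1-O(n^{-8})$, both data sets are regular and
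\begin{equation}\label{eq:sample}
|\langle\bxi^m,\bm1\rangle|\le5D\delta,\qquad|\langle\bxi^m,\bx'\rangle|\le5D\delta\|\bx'\|_\infty.
\end{equation}

On this event $\bx$ is an approximate zero of $\bF'$. Indeed, in $\bF'(\bx)=\bF'(\bx)-\bF(\bx)$ everything cancels except the flows on the old and new edges at $m$. Fact~\ref{fact}(iii) gives $|f_{i,j}(\bx)-f_{i,j}(\bm0)|\le2M$. So by \eqref{eq:regular}, the old edges contribute at most $6D\varepsilon+4DM$ in absolute value to coordinate $m$, and at most $6\sqrt D\varepsilon+2M$ to each of at most $2D$ other coordinates. The same holds for the new edges. Hence $\|\bF'(\bx)\|_2\lesssim D(\varepsilon+M)$, and Lemma~\ref{lem:stable}, applied to the new data, gives
\[
\|\bx-\bx'\|_2\lesssim\kappa(\varepsilon+M).
\]
Finally $\|\bxi^m\|_2\le\sqrt{2D}+p\sqrt n\lesssim D\delta$, so \eqref{eq:sample} and Cauchy--Schwarz yield
\[
|\langle\bxi^m,\bx\rangle|\le5D\delta\big(M+\|\bx-\bx'\|_2\big)+\|\bxi^m\|_2\|\bx-\bx'\|_2\lesssim\kappa D\delta\,(\varepsilon+M).
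\]
A union bound over $m$ finishes the proof.
\end{proof}

\subsection{Step III: the maximum principle}

Work on the event of Lemma~\ref{lem:resample}. Choose an item $m$ and a sign $s\in\{-1,1\}$ with $sx_m=M$, and put $z_j:=M-sx_j$. Then
\[
z_j\ge0,\qquad z_m=0,\qquad\sum_jz_j=nM,
\]
the last because $\bx\in\cH$. We bound $\sum_{j\in\cN_m}a_{j,m}z_j$ from both sides.

By Fact~\ref{fact}(iii) with $\bu=\bx$ and $\bv=\bm0$, the equation $sF_m(\bx)=0$ reads
\[
\sum_{j\in\cN_m}q_{j,m}z_j+(\beta_m+\lambda)M=-s\,(b_m+\lambda\theta_m^*).
\]
Since $q_{j,m}\ge a_{j,m}$, $z_j\ge0$ and $\lambda\ge0$, the bounds \eqref{eq:small} and \eqref{eq:regular} give
\[
\sum_{j\in\cN_m}a_{j,m}z_j\le(6+c_\lambda)D\varepsilon+6D\varepsilon M.
\]
On the other hand, the definition of $\bxi^m$ and Fact~\ref{fact}(ii) give
\[
\sum_{j\in\cN_m}a_{j,m}z_j=p\sum_{j\ne m}(\EE a_{j,m})z_j+\langle\bxi^m,\bm z\rangle\ge\alpha DM-M|\langle\bxi^m,\bm1\rangle|-|\langle\bxi^m,\bx\rangle|.
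\]
Combine the two bounds, insert Lemma~\ref{lem:resample}, and divide by $\alpha D$. Since $\varepsilon\le\delta$, we get
\[
M\lesssim\kappa\varepsilon+\kappa^2\delta\,(\varepsilon+M).
\]
As $\kappa^2\delta\le c_0^{-1/2}$, the multiple of $M$ on the right is absorbed when $c_0$ is large. Therefore
\begin{equation}\label{eq:final}
M\lesssim\kappa\varepsilon,\qquad\text{and in particular}\qquad M\le1/2.
\end{equation}

We now return to the estimates. For the spectral method, the proof of Lemma~\ref{lem:stable} shows that every stationary distribution is proportional to $(w_i^*(1+x_i))_i$. Thus $\bpi$ is unique, and
\[
\Big|\frac{\pi_i}{\pi_i^*}-1\Big|=\frac{|x_i-\langle\bpi^*,\bx\rangle|}{1+\langle\bpi^*,\bx\rangle}\le4M.
\]
For the MLE, $M\le1/2$ places every argument $\theta_i^*-\theta_j^*+x_i-x_j$ in the interval where $\psi=\sigma$. Hence $\nabla\cL_\lambda(\btheta^*+\bx)=\bF(\bx)=\bm0$, and $\btheta^*+\bx$ minimizes $\cL_\lambda$. The minimizer is unique by strict convexity: on $\RR^n$ if $\lambda>0$, and on $\cH$ if $\lambda=0$, since \eqref{eq:regular} makes $\cG$ connected. So $\btheta=\btheta^*+\bx$ and $|e^{\theta_i-\theta_i^*}-1|\le2M$. In both cases, \eqref{eq:final} completes the proof of Theorem~\ref{thm:general}.\qed

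\appendix

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

We may assume that $D\ge200\log n$.

\medskip\noindent\textbf{Degrees and noise.} By \eqref{eq:bernstein} with $V=t=D$, a given degree exceeds $2D$ with probability at most $2e^{-3D/8}\le2n^{-9}$. Now condition on a graph with all degrees at most $2D$. By Fact~\ref{fact}(i), a sum of $f_{i,j}(\bm0)$ over $k$ distinct pairs is a sum of $kL$ independent centered variables, each confined to an interval of length $2/L$. By \eqref{eq:hoeffding}, it exceeds $t$ in absolute value with probability at most $2e^{-Lt^2/(2k)}$. This is $2n^{-18}$ for $k=1$ and $t=6\sqrt D\varepsilon$, and at most $2n^{-9}$ for $k\le2D$ and $t=6D\varepsilon$. Union bounds give the first three conditions in \eqref{eq:regular}.

\medskip\noindent\textbf{Expansion.} Let $S$ be a nonempty set of at most $n/2$ items. The number of edges leaving $S$ is binomial with mean $\mu\ge D|S|/2$. By \eqref{eq:bernstein} with $V=\mu$ and $t=\mu/2$, it is less than $D|S|/4$ with probability at most $2e^{-3D|S|/64}\le2n^{-9|S|}$. There are at most $n^k$ sets of size $k$. So with probability $1-O(n^{-8})$, at least $D|S|/4$ edges leave every such $S$.

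The last condition in \eqref{eq:regular} now follows by Cheeger's argument. Write $Q(\bg):=\sum_{(i,j)\in\cE}(g_i-g_j)^2$, and suppose that $\bg$ has at most $n/2$ nonzero entries. Apply the cut bound to the sets $\{i:g_i^2>t\}$ and integrate over $t>0$. Then use Cauchy--Schwarz and the degree bound:
\[
\frac D4\|\bg\|_2^2\le\sum_{(i,j)\in\cE}|g_i^2-g_j^2|\le\Big(Q(\bg)\sum_{(i,j)\in\cE}(g_i+g_j)^2\Big)^{1/2}\le\big(4D\,Q(\bg)\big)^{1/2}\|\bg\|_2.
\]
Thus $Q(\bg)\ge D\|\bg\|_2^2/64$. Given $\bh\in\cH$, let $\nu$ be a median of its entries, and let $\bg^+$ and $\bg^-$ be the positive and negative parts of $\bh-\nu\bm1$. Each has at most $n/2$ nonzero entries, and $|h_i-h_j|=|g_i^+-g_j^+|+|g_i^--g_j^-|$. Hence
\[
Q(\bh)\ge Q(\bg^+)+Q(\bg^-)\ge\frac D{64}\|\bh-\nu\bm1\|_2^2\ge\frac D{64}\|\bh\|_2^2,
\]
where the last step uses $\bh\perp\bm1$.\qed

\section{Hoeffding's and Bernstein's inequalities}

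We use the following textbook bounds \cite[Chapter~2]{BLM13}. Let $Z_1,\dots,Z_N$ be independent centered random variables with sum $Z$. If each $Z_l$ takes values in an interval of length $B$, then Hoeffding's inequality states that
\begin{equation}\label{eq:hoeffding}
\PP(|Z|\ge t)\le2\exp\Big(-\frac{2t^2}{NB^2}\Big),\qquad t>0.
\end{equation}
If $|Z_l|\le1$ for all $l$ and $\sum_l\EE Z_l^2\le V$, then Bernstein's inequality gives
\begin{equation}\label{eq:bernstein}
\PP(|Z|\ge t)\le2\exp\Big(-\frac{t^2}{2V+2t/3}\Big)\le2\exp\Big(-\frac{3t^2}{8V}\Big),\qquad0<t\le V.
\end{equation}

\end{document}
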